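\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mul}{\mathrm{Mul}_L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Elementary Derivation of the Real Log Canonical Threshold
in Two-Component Multinomial Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multinomial mixture with a redundant component is a singular model, whose
Bayesian asymptotics are governed by a real log canonical threshold and its
multiplicity. T.~Watanabe and S.~Watanabe determined both numbers for a model
with two components and a true distribution with one, by transforming the
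generators of a polynomial ideal. In this paper, we prove their theorem by
calculus alone. Two statistics and Taylor's formula bound the Kullback--Leibler
divergence in terms of the mean and the variance of the mixing distribution.
After the mean is integrated out, what remains of the zeta function is a product
of two elementary integrals, which exhibits the threshold, the multiplicity, and
the critical hyperparameter at once.\\
\textit{\textbf{Keywords}}: multinomial mixtures, real log canonical thresholds,
zeta function, free energy, phase transition
\end{abstract}

\tableofcontents

\section{Introduction}

A multinomial mixture describes count data that come from several unobserved
groups. If the model has more components than the data need, many parameters
give the true distribution, because a weight may vanish or two components may
coincide. The model is then singular, and the normal approximation of the
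posterior fails. Under the conditions of singular learning theory
\cite{W01,W09}, the free energy $F_n$ of a sample of size $n$ satisfies
\begin{align}
\label{eq:Fn}
\E[F_n]=nS+\lambda\log n-(m-1)\log\log n+O(1),
\end{align}
where $S$ is the entropy of the true distribution, $\lambda$ is the real log
canonical threshold (RLCT), and $m$ is its multiplicity. These constants have
been studied one model at a time, for example in Bernoulli mixtures \cite{YK}
and Poisson mixtures \cite{SW}. For multinomial mixtures with two components and
any number of categories, they were found by T.~Watanabe and S.~Watanabe
\cite{WW}.

In this paper, we give a short proof of the main theorem of \cite{WW}. It treats
both of the priors considered there together, including the critical case
$m=2$. It needs no polynomial ideals, no blow-ups, and no rules for the RLCT of a
sum or a product. The only result quoted in it, beyond basic analysis, is
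Pinsker's inequality.

Sections \ref{sec:bayes} and \ref{sec:mix} fix the notation for Bayes estimation
and for the model. Section \ref{sec:prev} reviews earlier results and the ideas
that we take from them. The theorem is stated in Section \ref{sec:main}, and its
entire proof is in Section \ref{sec:proof}. As a supplement, Section
\ref{sec:phase} derives Eq.~\eqref{eq:Fn} directly and describes the phase
transition. Section \ref{sec:concl} gives the conclusions.

\section{Bayes estimation}
\label{sec:bayes}

Suppose that $X_1,\dots,X_n$ are drawn independently from a \textbf{true
distribution} $q(x)>0$ on a finite set $D$. We write $\E$ for the expectation
over this sample and $S=-\sum_x q(x)\log q(x)$ for the \textbf{entropy}. Given a
\textbf{probability model} $p(x|w)$ and a \textbf{prior} density $\varphi(w)$ on
a parameter set $W$, the \textbf{free energy} is
\begin{align}
F_n=-\log\int_W\prod_{i=1}^n p(X_i|w)\,\varphi(w)\dd w.
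\end{align}

For distributions $P,Q$ on $D$, put $\KL(Q\|P)=\sum_x Q(x)\log(Q(x)/P(x))$. Then
\begin{align}
\label{eq:KL}
\frac12\Bigl(\sum_{x\in D}|P(x)-Q(x)|\Bigr)^2\le \KL(Q\|P)
\le\sum_{x\in D}\frac{(P(x)-Q(x))^2}{P(x)}.
\end{align}
The left bound is Pinsker's inequality \cite[Lemma 11.6.1]{CT}. The right bound,
which we use only for $P>0$, follows from $\log y\le y-1$.

The \textbf{mean error function} and the \textbf{zeta function} are
\begin{align}
K(w)=\KL\bigl(q\,\|\,p(\cdot|w)\bigr),\qquad
\zeta(z)=\int_W K(w)^z\varphi(w)\dd w.
\end{align}
By definition, if the largest pole of the meromorphic continuation of $\zeta$ is
$-\lambda$ and has order $m$, then $\lambda$ is the \textbf{RLCT} and $m$ is the
\textbf{multiplicity}.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C>0$ that depends only on
the model, the true distribution, and the prior. We write $f\asymp g$ if
$f\lesssim g$ and $g\lesssim f$.

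\section{Multinomial Mixtures}
\label{sec:mix}

\subsection{Multinomial Distribution}

As in \cite{WW}, let the number of categories $L$ and the number of trials $M$
both be at least $2$. Put $d=L-1$ and
\begin{align}
D=\Bigl\{x\in\mathbb{Z}_{\ge0}^L:\sum_{\ell=1}^L x_\ell=M\Bigr\},\qquad
B=\Bigl\{b\in\R_{\ge0}^d:\sum_{\ell=1}^d b_\ell\le1\Bigr\}.
\end{align}
A point $b\in B$ represents a probability vector with last entry
$b_L=1-\sum_{\ell\le d}b_\ell$. The symbol $|\cdot|$ denotes the Euclidean norm
of $\R^d$, so $|b|\le1$ on $B$. The \textbf{multinomial distribution} is
\begin{align}
\Mul(x|b)=M!\prod_{\ell=1}^L\frac{b_\ell^{x_\ell}}{x_\ell!}\qquad(x\in D).
\end{align}
Under this distribution, $x_\ell$ has mean $Mb_\ell$, and $x_\ell(x_\ell-1)$ has
mean $M(M-1)b_\ell^2$.

\subsection{Multinomial Mixtures}

The \textbf{multinomial mixture} with mixing ratio $a$ and two component vectors
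$b_1,b_2\in B$ is
\begin{align}
\label{eq:model}
p(x|w)=a\,\Mul(x|b_1)+(1-a)\,\Mul(x|b_2),
\end{align}
where $w=(a,b_1,b_2)$ ranges over $W=[0,1]\times B\times B$. The entries of
$b_h$ are written $b_{h\ell}$.

\section{Previous Studies}
\label{sec:prev}

The cases of two and three categories were studied before \cite{WW}. In both
statements below, the model is Eq.~\eqref{eq:model} and the true distribution is
a single multinomial distribution with positive probabilities.

\begin{theorem}[\textbf{binomial mixtures} {\cite[Lemma 4]{Y}}]
Let $L=2$ and $M>2$. Give $a$ the symmetric Dirichlet prior with hyperparameter
$\alpha$, and give the components a positive analytic prior. Then
$\lambda=\min\{(1+\alpha)/2,\,3/4\}$. The multiplicity is $2$ if $\alpha=1/2$
and $1$ otherwise.
\end{theorem}

Matsuda treated three categories by a weighted blow-up.

\begin{theorem}[\textbf{trinomial mixtures}, as quoted in {\cite[Section 4]{WW}}]
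If $L=3$ and the prior is positive and bounded, then $\lambda=3/2$.
\end{theorem}

The only earlier proof for all $L$ that we know of is the one in \cite{WW}. It
replaces $K$ by a sum of squares of polynomials, removes the last category by
multinomial expansions, and lowers the degrees of the generators by a
recurrence. The remaining generators are then reduced in turn until, for
$a\le1/2$, the form $\sum_\ell\delta_\ell^2+a^2\sum_\ell\beta_\ell^4$ is
reached, to which the sum and product rules for RLCTs are applied. More
recently, Kurumadani \cite{K} used blow-ups to compute local RLCTs at
non-singular points of the set of true parameters. For binomial mixtures this
gives an upper bound on $\lambda$.

Our proof owes the following to earlier work. The variable $u$ below is the
$\delta$ of \cite{WW}, and Lemma \ref{lem:K} is a symmetric version of the form
just mentioned, obtained without the reductions. The comparison of a distance
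between mixtures with first and second moments of the mixing distribution is
known from Gassiat and van Handel \cite[Theorem 3.10]{GvH}, who proved it for
location mixtures by Fourier methods. Recovering these moments from factorial
moments of counts is the classical method of moments \cite{Bl}. Finally,
Rousseau and Mengersen \cite{RM} showed that half the dimension of a component
is the dividing value of the Dirichlet hyperparameter in general overfitted
mixtures. None of the results in this section is assumed below.

\section{Main Theorem}
\label{sec:main}

We call a density \textbf{positive and bounded} if it lies between two positive
constants, as every positive continuous density on a compact set
does.\footnote{The hypothesis of \cite{WW} has to be read in this way. The
density $6a(1-a)$, redefined at the two endpoints, is pointwise positive and
bounded above, but it belongs to case 2 with $\alpha=2$.}

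\begin{theorem}[\textbf{Main Theorem}, due to \cite{WW}]
\label{thm:main}
Consider the model \eqref{eq:model} and the true distribution
$q(x)=\Mul(x|b^*)$, where all $L$ entries of $b^*$ are positive. Suppose that
the prior of $(b_1,b_2)$ is positive and bounded.
\begin{enumerate}
\item If the prior of $a$ is positive and bounded, then
\begin{align}
\lambda=\frac{L-1}{2}+\min\Bigl(\frac12,\frac{L-1}{4}\Bigr),\qquad
m=\begin{cases}2&(L=3),\\1&(L\ne3).\end{cases}
\end{align}
\item If the prior of $a$ is the Dirichlet density proportional to
$\{a(1-a)\}^{\alpha-1}$, where $\alpha>0$, then
\begin{align}
\label{eq:values}
\lambda=\frac{L-1}{2}+\min\Bigl(\frac\alpha2,\frac{L-1}{4}\Bigr),\qquad
m=\begin{cases}2&(\alpha=\frac{L-1}{2}),\\1&(\alpha\ne\frac{L-1}{2}).\end{cases}
\end{align}
\end{enumerate}
\end{theorem}

\section{Proof of the Main Theorem}
\label{sec:proof}

The only property of the prior that we use is
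\begin{align}
\label{eq:prior}
\varphi(w)\asymp\{a(1-a)\}^{\alpha-1},
\end{align}
so case 1 is covered by $\alpha=1$. From now on, $\lambda$ and $m$ denote the
numbers in Eq.~\eqref{eq:values}. Thus $\lambda=\min\{(d+\alpha)/2,\,3d/4\}$. Let
$t_0$ be the midpoint of the interval $(d/2,\lambda)$.

\subsection{Properties of the zeta function}

It is enough to prove the estimate
\begin{align}
\label{eq:goal}
\int_W K(w)^{-t}\varphi(w)\dd w\asymp\frac{1}{(d+\alpha-2t)(3d-4t)}
\qquad(t_0\le t<\lambda).
\end{align}
Indeed, $p(x|w)\ge\min_{h,\ell}b_{h\ell}^M$ gives
$K\le M\max_{h,\ell}\log(1/b_{h\ell})$, so $K^N\varphi$ is integrable for every
$N>0$. Since $|K^z|\le K^{-t}+K^N$ for $-t\le\mathrm{Re}\,z\le N$,
Eq.~\eqref{eq:goal} shows that $\zeta$ is holomorphic in
$\mathrm{Re}\,z>-\lambda$. Both factors of the denominator vanish at $t=\lambda$
if $\alpha=d/2$, and exactly one does otherwise. Hence
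$\zeta(-t)\asymp(\lambda-t)^{-m}$, so the largest pole is $-\lambda$ and its
order is $m$.

\subsection{Properties of the two components}

Put
\begin{align}
\mu=ab_1+(1-a)b_2,\quad u=\mu-b^*,\quad v=b_1-b_2,\quad s=a(1-a)|v|^2.
\end{align}
The distribution with mass $a$ at $b_1$ and mass $1-a$ at $b_2$ has mean $\mu$
and total variance $s$. That is,
\begin{align}
\label{eq:var}
s=a|b_1-\mu|^2+(1-a)|b_2-\mu|^2=a|b_1|^2+(1-a)|b_2|^2-|\mu|^2.
\end{align}

\begin{lemma}
\label{lem:K}
Let $\Delta=\sum_{x\in D}|p(x|w)-q(x)|$. On all of $W$, we have
$\Delta\asymp|u|+s$ and $K\gtrsim(|u|+s)^2$. Moreover, there is $\eta>0$ such
that $K\lesssim(|u|+s)^2$ whenever $|u|+s\le\eta$.
\end{lemma}

\begin{proof}
For each $x$, the function $f(b)=\Mul(x|b)$ is a polynomial on the compact
convex set $B$. Expand $f(b_1)$ and $f(b_2)$ to first order at $\mu$. The linear
terms cancel in $p(x|w)=af(b_1)+(1-a)f(b_2)$, so Eq.~\eqref{eq:var} gives
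$|p(x|w)-f(\mu)|\lesssim s$. Also $|f(\mu)-f(b^*)|\lesssim|u|$. Hence
$\Delta\lesssim|u|+s$.

For the converse, consider the statistics
\begin{align}
\frac{(x_1,\dots,x_d)}{M}\qquad\text{and}\qquad
\sum_{\ell=1}^d\frac{x_\ell(x_\ell-1)}{M(M-1)},
\end{align}
whose means under $\Mul(\cdot|b)$ are $b$ and $|b|^2$. Each has norm at most
$1$, so its means under $p(\cdot|w)$ and $q$ differ by at most $\Delta$. By
Eq.~\eqref{eq:var}, this says
\begin{align}
|u|\le\Delta,\qquad \bigl|\,s+|\mu|^2-|b^*|^2\,\bigr|\le\Delta.
\end{align}
As $\bigl||\mu|^2-|b^*|^2\bigr|\le2|u|$, we get $|u|+s\le4\Delta$.

Finally, choose $\eta$ so that $|u|+s\le\eta$ implies
$\Delta\le\frac12\min_x q(x)$, and therefore $p(x|w)\ge q(x)/2$ for all $x$. Both
bounds on $K$ now follow from Eq.~\eqref{eq:KL}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove Eq.~\eqref{eq:goal} in the coordinates $(a,u,v)$. Since
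\begin{align}
b_1=b^*+u+(1-a)v,\qquad b_2=b^*+u-av,
\end{align}
the Jacobian has absolute value $1$ for every $a\in[0,1]$. Since $b^*$ is an
interior point of $B$, there is $0<r\le\min(1,\eta/2)$ with
\begin{align}
\label{eq:box}
\{0\le a\le1,\ |u|\le r,\ |v|\le r\}\subset W\subset\{0\le a\le1,\ |v|\le2\}.
\end{align}
We discard the null set $\{s=0\}$ and integrate over $u$ first. All constants
below are uniform in $t\in[t_0,\lambda)$.

For the upper bound, use $K\gtrsim(|u|+s)^2$ and let $u$ range over all of
$\R^d$. The substitution $u=sy$ and the inequality $2t\ge2t_0>d$ give
\begin{align}
\int_{\R^d}(|u|+s)^{-2t}\dd u=s^{d-2t}\int_{\R^d}(|y|+1)^{-2t}\dd y
\lesssim s^{d-2t}.
\end{align}
For the lower bound, keep only the region $U=\{0<a<1,\ |v|\le r,\ |u|\le s\}$.
There $s\le r$, so $U\subset W$, and $K\lesssim s^2$ on $U$ by Lemma
\ref{lem:K}. The integral over $u$ is again of the same order:
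\begin{align}
\int_{|u|\le s}s^{-2t}\dd u\asymp s^{d-2t}.
\end{align}
Now insert $s=a(1-a)|v|^2$ and Eq.~\eqref{eq:prior}. We obtain
$I_r\lesssim\int_W K^{-t}\varphi\dd w\lesssim I_2$, where
\begin{align}
\label{eq:product}
I_R=\int_0^1\{a(1-a)\}^{d+\alpha-2t-1}\dd a\ \cdot\int_{|v|\le R}|v|^{2d-4t}\dd v.
\end{align}
By the symmetry $a\leftrightarrow1-a$ and by polar coordinates, the two factors
are comparable, for $R\in\{r,2\}$, to
\begin{align}
\int_0^{1/2}a^{d+\alpha-2t-1}\dd a\asymp\frac1{d+\alpha-2t},\qquad
\int_0^R\rho^{3d-4t-1}\dd\rho\asymp\frac1{3d-4t}.
\end{align}
This proves Eq.~\eqref{eq:goal}, and hence the theorem.
\end{proof}

\begin{remark}
Because $K$ is infinite on part of the boundary of $W$, the zeta function in
\cite{WW} is restricted to $W_1=\{w:\min_x p(x|w)>\varepsilon\}$ for a small
$\varepsilon$. If $\varepsilon<\frac12\min_x q(x)$, then
$U\subset W_1\subset W$, so the proof applies unchanged to that version. Also,
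the continuation of $\zeta$, which the definition of the RLCT presupposes, is not
used in proving Eq.~\eqref{eq:goal}. The estimate
$\zeta(-t)\asymp(\lambda-t)^{-m}$ holds for every measurable prior that satisfies
Eq.~\eqref{eq:prior}.
\end{remark}

\section{Phase transition due to the Dirichlet hyperparameter}
\label{sec:phase}

The two factors of Eq.~\eqref{eq:product} correspond to the two ways of
realizing the true distribution. The first diverges at $t=(d+\alpha)/2$ because
of the endpoints $a=0,1$, where one component is empty. The second diverges at
$t=3d/4$ because of the point $v=0$, where the components coincide. The
\textbf{critical point} $\alpha_c=(L-1)/2$ is the value at which they diverge
together.

Lemma \ref{lem:K} also gives the corresponding \textbf{phase transition} of the
free energy on the whole set $W$, without the general theory. We use the standard
tools of prior volume and Jensen's inequality (cf.\ \cite{W01,W09}).

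\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, with $\alpha=1$ in case 1,
\begin{align}
\E[F_n]-nS=O(1)+
\begin{cases}
\frac{L-1+\alpha}{2}\log n&(\alpha<\alpha_c),\\[2pt]
\frac{3(L-1)}{4}\log n-\log\log n&(\alpha=\alpha_c),\\[2pt]
\frac{3(L-1)}{4}\log n&(\alpha>\alpha_c).
\end{cases}
\end{align}
\end{corollary}

\begin{proof}
Let $V(\epsilon)$ be the prior mass of
$A_\epsilon=\{w\in W:|u|\le\epsilon,\ s\le\epsilon\}$. For small $\epsilon$,
Eq.~\eqref{eq:box} gives
\begin{align}
\label{eq:V}
V(\epsilon)\asymp\epsilon^d\int_0^{1/2}a^{\alpha-1}
\min\{1,(\epsilon/a)^{d/2}\}\dd a
\asymp\epsilon^{2\lambda}\{\log(2+1/\epsilon)\}^{m-1},
\end{align}
where the integral is evaluated by splitting it at $a=\epsilon$. Since $V\le1$,
the last expression is an upper bound, up to a constant, for all $\epsilon>0$.

Put $\Lambda(w)=\prod_i p(X_i|w)/q(X_i)$, so that
$\E[F_n]-nS=-\E\log\int_W\Lambda\varphi\dd w$. Restrict this integral to
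$A_\epsilon$ with $\epsilon=n^{-1/2}$. By Jensen's inequality and Lemma
\ref{lem:K}, for large $n$,
\begin{align*}
\E[F_n]-nS\le-\log V(\epsilon)+n\sup_{A_\epsilon}K
=\lambda\log n-(m-1)\log\log n+O(1).
\end{align*}

For the opposite bound, let $\hat q$ be the empirical distribution, write
$p=p(\cdot|w)$, and put $Y=n\KL(\hat q\|q)$. The right half of Eq.~\eqref{eq:KL}
gives $\E[Y]\le\#D-1$. The left half and the triangle inequality give
$\Delta^2\le4\KL(\hat q\|p)+4\KL(\hat q\|q)$. Therefore
\begin{align*}
\log\Lambda=Y-n\KL(\hat q\|p)\le2Y-\frac{n\Delta^2}{4}
\le2Y-\frac{n(|u|+s)^2}{64}.
\end{align*}
Summing over the sets $A_{k/\sqrt n}\setminus A_{(k-1)/\sqrt n}$ and using
Eq.~\eqref{eq:V}, we find
\begin{align*}
\int_W\Lambda\varphi\dd w\le e^{2Y}\sum_{k\ge1}e^{-(k-1)^2/64}\,V(k/\sqrt n)
\lesssim e^{2Y}n^{-\lambda}(\log n)^{m-1}.
\end{align*}
Taking logarithms and expectations completes the proof.
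\end{proof}

The mean generalization error equals $\E[F_{n+1}]-\E[F_n]-S$, so the corollary
determines its partial sums up to $O(1)$. The expansion of the individual terms,
discussed in \cite[Section 6.2]{WW}, is a separate statement from Theorem
\ref{thm:main}, and we do not reprove it.

\section{Conclusions}
\label{sec:concl}

We have reproved the theorem of \cite{WW} for all $L,M\ge2$ and for both priors.
The argument consists of the comparison $\Delta\asymp|u|+s$, one change of
variables that preserves volume, and two integrals of powers. It relies on the
true mixing distribution being a single point, which is identified by its mean
and its zero variance. A true distribution with several components would require
higher moments.

\end{document}
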